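# Nonparametric Regression with Missing Outcomes: The Exact Smoothness Threshold for Equivalence to Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression of an outcome on a covariate when the outcome is missing at random given that covariate and auxiliary variables. Wang, Rotnitzky and Lin (2010) proved that augmented inverse probability weighted (AIPW) kernel estimators are asymptotically normal at a point under parametric working models. We determine when the whole problem, under every bounded loss, reduces to observing the curve in Gaussian white noise, at a noise level given by an upper bound on the optimal AIPW variance.

Let the covariate have dimension $q$, and let the covariate and auxiliaries together have dimension $d>q$. Let the selection probability, the outcome regression and the curve have Hölder smoothness $\alpha$, $\beta$ and $\gamma$, where $\gamma\ge 2q$ and $dq/(4\gamma+q)<\alpha,\beta\le\gamma$. We assume positivity, bounded conditional fourth moments, and a design density that is bounded above and below and whose covariate marginal is $q$-smooth. The reduction then holds if and only if
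$$\alpha+\beta>\min\left\{\frac{d(2\gamma+q)}{4\gamma+q},\ \frac d2+\frac q4\right\}.$$
Above this threshold, a multiscale AIPW process approximates the white noise observation in total variation. At or below it, some decision problem about the curve has a strictly larger asymptotic minimax risk than in white noise.

**Key Words:** Asymptotic equivalence; Augmented inverse probability weighting; Cross-fitting; Efficiency; Minimax risk; Missing at random

## 1 INTRODUCTION

With complete data and Gaussian errors, regression for a sufficiently smooth curve is asymptotically equivalent to observing the curve in white noise (Brown and Low 1996; Brown et al. 2002; Reiss 2008). Estimators, tests and confidence bands can then be moved between the two problems at no asymptotic cost. When outcomes are missing at random (MAR), two more unknown functions enter: the selection probability, and the regression of the outcome on all recorded variables. We ask how smooth they must be for the reduction to survive.

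Our starting point is Theorem 3 of Wang, Rotnitzky and Lin (2010). It gives the normal limit of an AIPW local linear estimator at one point when a parametric model for either nuisance function is correct. If both models are correct, the variance is the smallest in the AIPW class. Those authors left open optimality in larger classes of estimators.

Much of the later work concerns the closely related problem of conditional treatment effects. Lee et al. (2017), Semenova and Chernozhukov (2021) and Fan et al. (2022) obtained uniform confidence bands. Kennedy (2023) and Fisher and Fisher (2023) bounded the difference between feasible and oracle pseudo-outcome regressions. Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) derived minimax rates. Jiang and Efromovich (2020) studied the sharp constant for integrated squared error with missing responses, when the auxiliaries affect the error scale. Each of these results concerns a particular estimator or loss. For the scalar mean $E(Y)$, the smoothness threshold for efficient estimation is $\alpha+\beta=d/2$ (Robins et al. 2009; Liu et al. 2017). We know of no corresponding threshold for the curve as a whole.

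In this paper we replace the pointwise limit by an approximation of an entire process in total variation, and the parametric models by Hölder conditions. The approximation yields procedures that are asymptotically minimax, among all procedures, for every bounded loss. Under the assumptions of Section 2 we also prove that our condition on $\alpha+\beta$ is necessary, including at the boundary.

For example, take a scalar covariate, $\gamma=2$ and $d/9<\alpha,\beta\le2$. The condition is then $\alpha+\beta>\min(5d/9,\ d/2+1/4)$. It is strictly stronger than the condition for the scalar mean. It is much weaker than the usual requirement that the product of the nuisance errors be $o(n^{-1/2})$, which for $\alpha=\beta$ and rate-optimal estimators means $\alpha+\beta>d$.

## 2 THE NONPARAMETRIC MODEL WITH MISSING OUTCOMES

We observe $n$ independent copies of $O=(X,R,RY)$, where $X=(Z,U)\in[0,1]^d$, $Z\in[0,1]^q$ and $1\le q<d$. The indicator $R$ equals one when $Y$ is observed, and it is independent of $Y$ given $X$. Write
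$$\pi(x)=\Pr(R=1\mid X=x),\qquad \delta(x)=E(Y\mid X=x),\qquad m(z)=E(Y\mid Z=z).$$
Let $a=1/\pi$, and let $f$ and $f_Z$ be the densities of $X$ and $Z$. A known link $\theta=g(m)$ changes only the loss, so we work with $m$. Define
$$Y^*=\delta(X)+Ra(X)\{Y-\delta(X)\},\qquad v_P(z)=\frac{\operatorname{var}(Y^*\mid Z=z)}{f_Z(z)}. \tag{1}$$
For $q=1$, the identity link and a kernel $K$, the optimal AIPW variance in Corollary 1 of Wang et al. (2010) is $v_P(z)\int K^2$.

Let $\|\cdot\|_{(s)}$ be the usual Hölder norm. For integer $s$ it requires Lipschitz derivatives of order $s-1$. Fix $L_0\ge1$ and a measurable function $v$ with $1/L_0\le v\le L_0$, and put $\mathcal M=\{m:\|m\|_{(\gamma)}\le L_0\}$. Fix any $L$ that is sufficiently large in terms of $L_0,d,\alpha,\beta,\gamma$. The model $\mathcal P$ consists of the MAR laws such that

- I) $m\in\mathcal M$, $\|\pi\|_{(\alpha)}\le L$ and $\|\delta\|_{(\beta)}\le L$;
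- II) $\pi\ge1/L$, $1/L\le f\le L$, $\|f_Z\|_{(q)}\le L$ and $E(Y^4\mid X)\le L$;
- III) $v_P\le v$.

The outcome may be discrete. Neither the density of $U$ given $Z$ nor $\operatorname{var}(Y\mid X)$ needs to be continuous.

We compare this model with the observation of
$$dG(z)=m(z)\,dz+\{v(z)/n\}^{1/2}\,dW(z),\qquad m\in\mathcal M, \tag{2}$$
where $dW$ is standard white noise on $[0,1]^q$. Let $P_m^G$ be the law of $G$. For any action space and any loss $\ell(m,\cdot)$ with values in $[0,1]$, let $\mathcal R_n(\ell)$ and $\mathcal R_n^G(\ell)$ be the minimax risks over $\mathcal P$ and in (2). Randomized procedures are allowed. Set
$$\Delta_n=\inf_{\widehat G}\sup_{P\in\mathcal P}\|\operatorname{law}_P(\widehat G)-P_m^G\|_{TV},\qquad \Gamma_n=\sup_\ell|\mathcal R_n(\ell)-\mathcal R_n^G(\ell)|, \tag{3}$$
where $\widehat G$ ranges over randomized functions of the sample. Applying a white noise procedure to $\widehat G$ shows that $\mathcal R_n(\ell)\le\mathcal R_n^G(\ell)+\Delta_n$.

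We call the two problems *equivalent for $m$* if $\Delta_n$ and $\Gamma_n$ both tend to zero. The sample also carries information about the nuisance functions, which this comparison ignores.

We consider the range
$$\gamma\ge2q,\qquad \min(\alpha,\beta)>\frac{dq}{4\gamma+q},\qquad \max(\alpha,\beta)\le\gamma. \tag{4}$$
For $q=1$ the first condition is the customary second-order smoothness of local linear regression. The lower bound in the second condition is at most $d/9$. The third says that the curve is at least as smooth as the nuisance functions. Throughout,
$$S=\alpha+\beta,\qquad S^*=\min\left\{\frac{d(2\gamma+q)}{4\gamma+q},\ \frac d2+\frac q4\right\},\qquad \rho=\frac q{4\gamma+2q}\le\frac1{10}. \tag{5}$$

## 3 THE MULTISCALE AIPW PROCESS FOR OUTCOMES MISSING AT RANDOM

A *level $j$ cube* is a dyadic cube of side $2^{-j}$ in $[0,1]^d$. Put $\kappa_j=2^{jd}/n$. Fix a small $\omega>0$, choose $j_0$ with $\kappa:=\kappa_{j_0}\asymp n^{-\rho-2\omega}$, and set
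$$\eta=n^{-\rho-\omega},\qquad \Lambda=\{(j,k):j,k\ge j_0,\ 2^{\alpha j+\beta k}\le n^{1/2+\omega}\}.$$

**Sample splitting.** Let $n_0=n^{8/9}$ and $n_1=(n-4n_0)/6$. Draw a Poisson number with mean $n-n_0$ and retain that many observations. If the number exceeds $n$, return zero. Assign the retained observations independently to three pilot folds of mean size $n_0$ and six main folds of mean size $n_1$.

**Nuisance estimators.** Consider a fold of mean size $N$. On each level $j$ cube, let $\widehat\delta_j$ be the least squares polynomial of degree $\lceil\max(\alpha,\beta)\rceil$ fitted to the complete cases. Use a basis $b$ that contains the constant 1 and is orthonormal for the uniform law on the cube. Set the fit to zero unless all eigenvalues of $(N2^{-jd})^{-1}\sum R_ib(X_i)b(X_i)^T$ lie in $[1/(2L^2),2L]$.

To estimate $a$, split a fold at random into $s_n=\lceil\log^2n\rceil$ parts. On part $s$, apply the same method to all units, with response $R$, to obtain $\widehat\pi_j^{(s)}$. Put
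$$\widehat a_j=1+\sum_{r=1}^{s_n}\prod_{s=1}^r(1-\widehat\pi_j^{(s)}). \tag{6}$$
This geometric series avoids the bias caused by inverting a noisy estimate.

**Pseudo-outcomes.** Group the main folds into two triples. Within each triple, rotate three roles cyclically: one fold supplies all the $\widehat a_j$, another supplies all the $\widehat\delta_k$, and on the third we evaluate
$$\widehat Y=\widehat\delta_{j_0}+R\,\widehat a_{j_0}(Y-\widehat\delta_{j_0})+R\sum_{(j,k)\in\Lambda}(\widehat a_{j+1}-\widehat a_j)(\widehat\delta_{k+1}-\widehat\delta_k). \tag{7}$$
The first two terms form the AIPW pseudo-outcome. Its nuisance functions are undersmoothed and fitted on separate folds, as in Newey and Robins (2018) and Fisher and Fisher (2023). The last term removes bias at finer scales. It follows the hyperbolic truncation of Robins et al. (2008), in the telescoping form used in multi-index Monte Carlo (Haji-Ali et al. 2016).

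**Pilot estimators.** Use two pilot folds to estimate $a$ and $\delta$ at a level $j'$ with $2^{j'd}\asymp n^{3/4}$. On the third pilot fold, form $\widetilde Y_i$ from the first two terms of (7) at that level. Let $\Pi$ be the kernel of the $L^2(dz)$ projection onto piecewise polynomials of degree less than $q$, on dyadic cells of $[0,1]^q$ with volume $b_n\asymp n^{-2/7}$. For $q=1$ this is a histogram. Define $\widetilde f(z)$ by clipping $n_0^{-1}\sum_i\Pi(z,Z_i)$ to $[1/L,L]$, and put
$$\widetilde m(z)=\{n_0\widetilde f(z)\}^{-1}\sum_i\Pi(z,Z_i)\widetilde Y_i.$$

**The process.** Take two nested spaces of dyadic piecewise polynomials of degree $\lceil\gamma\rceil$ on $[0,1]^q$, with dimensions $J_0\asymp n^{2\rho}$ and $J\asymp n^{q/(2\gamma)+\omega}$. Let $(\phi_i)$ be an orthonormal basis of $L^2(dz/v)$ whose first $J_0$ and first $J$ elements span these spaces. Put $\psi=(\phi_1,\dots,\phi_J)^T/v$ and $\Psi=\psi/\widetilde f$. For a level $j_0$ cube $Q$ and a triple $s\in\{1,2\}$, let
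$$T_Q^{(s)}=\frac{\sqrt n}{6n_1}\sum_{i\in\text{triple }s,\ X_i\in Q}\Psi(Z_i)\{\widehat Y_i-\widetilde m(Z_i)\},$$
$$T=\sqrt n\int\psi\,\widetilde m+\sum_Q(T_Q^{(1)}+T_Q^{(2)}),\qquad \widehat\Sigma=\sum_Q(T_Q^{(1)}-T_Q^{(2)})^{\otimes2}. \tag{8}$$
Let $F(x)=\max(1+2\eta-x,\eta)$, applied to symmetric matrices through their eigenvalues. We modify $T$ in three steps.

1. Add $F(\widehat\Sigma)^{1/2}\xi$, where $\xi$ is an independent standard normal vector.
2. Divide coordinates $J_0+1,\dots,J$ by $(1+2\eta)^{1/2}$.
3. Append an infinite sequence of independent standard normal coordinates.

Call the result $(\widehat G_i)$, and define $\int\varphi\,d\widehat G=n^{-1/2}\sum_i\widehat G_i\int\varphi\phi_i\,dz$ for $\varphi\in L^2$.

Step 1 brings the variance up to a known level slightly above one. Step 2 exchanges that excess for a slight shrinkage of the fine coefficients, which are small. That a small loss of precision can be made up in this way is in the spirit of Low and Zhou (2007).

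## 4 ASYMPTOTIC PROPERTIES

### 4.1 Asymptotic properties of the proposed process

**THEOREM 1** *Assume (4) and $\alpha+\beta>S^*$. For every sufficiently small $\omega>0$ there are $c,C>0$, depending on $v$ only through $L_0$, such that*
$$\sup_{P\in\mathcal P}\|\operatorname{law}_P(\widehat G)-P_m^G\|_{TV}\le Cn^{-c} \tag{9}$$
*and $\Gamma_n\le Cn^{-c}$. If $\alpha+\beta>d(2\gamma+q)/(4\gamma+q)$, then (9) also holds without the restriction $\max(\alpha,\beta)\le\gamma$.*

The proof is in Appendices A.1 and A.2. Total variation cannot increase under a measurable map. Hence (9) covers all evaluation points and bandwidths jointly, data-driven bandwidths, nonlinear smoothers, tests and bands. Moreover, under (4), a procedure that is asymptotically minimax in (2) is asymptotically minimax over $\mathcal P$ when applied to $\widehat G$.

### 4.2 Sharpness of the threshold

**THEOREM 2** *Assume (4) and $\alpha+\beta\le S^*$. There are losses $\ell_n(m,\cdot)$ with values in $\{0,1\}$ such that*
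$$\liminf_{n\to\infty}\{\mathcal R_n(\ell_n)-\mathcal R_n^G(\ell_n)\}>0.$$
*If $\alpha+\beta<S^*$, the difference tends to one, and so do $\Delta_n$ and $\Gamma_n$. Consequently, under (4), the two problems are equivalent for $m$ if and only if $\alpha+\beta>S^*$.*

The proof is in Appendix A.3. The loss asks for the signs of small bumps in the curve, with a prescribed number of errors allowed.

The form of $S^*$ has an informal explanation. Nuisance fluctuations at scale $\epsilon$ produce a bias $\epsilon^{\alpha+\beta}$, which must be $o(n^{-1/2})$. Removing the bias down to that scale raises the variance by a fraction $1/(n\epsilon^d)$. The increase affects $\min(n^{2\rho},\epsilon^{-q})$ directions in which the curve can carry appreciable signal. In $J$ such directions, a relative increase of order $J^{-1/2}$ is detectable. Balancing these requirements gives (5). The first expression in $S^*$ is the minimum when $2d\le4\gamma+q$, and the second is the minimum otherwise.

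### 4.3 Kernel smoothing with unknown variance

The bound $v$ can be estimated from the pilot folds. This recovers the pointwise limit with the optimal variance, without a working model.

**COROLLARY 1** *Let $q=1$, and let $\alpha,\beta,\gamma$ satisfy either set of conditions for (9). Consider the laws satisfying I) and II) for which $v_P$ is $L$-Lipschitz and $1/L_0\le v_P\le L_0$. There is an estimator $\widehat v$ such that the process constructed with $v=\widehat v$ satisfies, uniformly over these laws,*
$$\sqrt{nh}\left\{\int K_h(s-z)\,d\widehat G(s)-\int K_h(s-z)m(s)\,ds\right\}\to N\left\{0,\ v_P(z)\int K^2\right\}$$
*in distribution. Here $z$ is a fixed interior point, $h\to0$, $K$ is bounded with compact support, and $K_h=h^{-1}K(\cdot/h)$.*

The proof is in Appendix A.4. If $K$ is a symmetric density and $m''$ is continuous, the centering equals $m(z)+\frac12h^2m''(z)\int s^2K(s)\,ds+o(h^2)$. For the identity link, this is the limit that Wang et al. (2010) obtain when both working models are correct.

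Suppose that one nuisance function is infinitely differentiable, as under a correct linear or logistic model. Then the other needs only smoothness above $d/(4\gamma+1)$ for the optimal variance to be attained.

## 5 DISCUSSION

Within the range (4), we have characterized when regression with missing outcomes reduces to white noise at the AIPW variance. Since $S^*>d/2$, this takes strictly more smoothness than efficient estimation of $E(Y)$.

The characterization concerns all bounded losses at once. A particular task, such as estimation at one point, can require less. Our assumptions and those of Wang et al. (2010) are also not nested: with one correct parametric model, their pointwise result needs no Hölder condition on the other nuisance function.

We have not determined the threshold outside (4). The construction uses the smoothness indices, and the exponent $c$ in (9) can be small. Adaptation and finite-sample performance remain to be studied.

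## Appendix

In what follows $n$ is large, and the positive constants $c,C$ are uniform over $\mathcal P$. The symbol $\lesssim$ hides a constant and a fixed power of $\log n$. We write $\|\cdot\|_4$ for the $L^4$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm.

The Poisson number in Section 3 exceeds $n$ with probability at most $n^{-7/9}$. We may therefore treat the nine folds as independent Poisson processes.

We use three standard facts. First, the Gaussian relative entropy formula and Pinsker's inequality give
$$\|N(x,A)-N(x',A')\|_{TV}\le C\{|A^{-1/2}(x-x')|+\|A^{-1/2}A'A^{-1/2}-I\|_F\}. \tag{A.1}$$
Second, let $\mathbb M$ be a Poisson point measure with intensity $NP$, centered and divided by $\sqrt N$. For vector-valued $\varphi$,
$$\operatorname{cov}(\mathbb M\varphi)=P\varphi\varphi^T,\qquad E|\mathbb M\varphi|^4\le3(P|\varphi|^2)^2+N^{-1}P|\varphi|^4. \tag{A.2}$$
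Third, put $\mu_i=\int\phi_im/v$ and $\mu=(\mu_1,\dots,\mu_J)^T$. Observing (2) amounts to observing independent $N(\sqrt n\mu_i,1)$ variables, and
$$\int\psi\psi^Tv=I,\qquad |\psi(z)|^2\le CJ,\qquad n\sum_{i>J_0}\mu_i^2\le Cn^{2\rho},\qquad n\sum_{i>J}\mu_i^2\le Cn^{-\omega}. \tag{A.3}$$
The bound on $|\psi|$ can be checked in a basis supported cell by cell, since $|\psi|$ does not depend on the basis. The tail bounds follow from Taylor approximation.

### A.1 Four Lemmas

Lemmas 1–3 are stated under either set of conditions for (9).

**LEMMA 1** *Suppose a fold has mean size $N\le n$, and $n^c\le2^{jd}\le Nn^{-c}$. Uniformly in $x$,*
$$|E\widehat a_j(x)-a(x)|\le C2^{-j\alpha},\qquad |E\widehat\delta_j(x)-\delta(x)|\le C2^{-j\beta},$$
$$\|\widehat a_j(x)-E\widehat a_j(x)\|_4+\|\widehat\delta_j(x)-E\widehat\delta_j(x)\|_4\lesssim(2^{jd}/N)^{1/2}.$$
*The restrictions of each estimator to different level $j$ cubes are independent.*

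*Proof.* Independence follows from the Poisson sampling. Put $\nu=N2^{-jd}$, and let $\widehat H$ be the normalized Gram matrix in the cube containing $x$. The eigenvalues of $E\widehat H$ lie in $[L^{-2},L]$. By Bernstein's inequality, the eigenvalue check fails with probability at most $Ce^{-c\nu}$.

When the check succeeds, the absolute least squares weights at $x$ sum to at most $C\nu^{-1}\sum R_i|b(X_i)|\le C\operatorname{tr}\widehat H\le C$. The weights reproduce polynomials. Conditioning on the $(X_i,R_i)$ and using MAR and Taylor's theorem gives the bias bound for $\widehat\delta_j$.

Let $p$ be the polynomial projection of $\delta$ in $L^2(\pi f)$ on the cube. It is uniformly bounded. When the check succeeds,
$$\widehat\delta_j(x)-p(x)=b(x)^T\widehat H^{-1}\nu^{-1}\sum_iR_ib(X_i)\{Y_i-p(X_i)\}.$$
The sum has mean zero, so (A.2) gives $\|\widehat\delta_j(x)-p(x)\|_4\le C\nu^{-1/2}$. This proves the claims for $\widehat\delta_j$.

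The same argument applies to the independent variables $\widehat\pi_j^{(s)}(x)$. Their common mean is $\bar\pi=\pi(x)+O(2^{-j\alpha})$, and their centered $L^4$ norms are at most $C(s_n/\nu)^{1/2}$. Hence $\|1-\widehat\pi_j^{(s)}(x)\|_4\le\lambda:=1-1/(2L)$. By (6),
$$E\widehat a_j(x)=\{1-(1-\bar\pi)^{s_n+1}\}/\bar\pi=a(x)+O(2^{-j\alpha}).$$
Telescoping and independence bound the centered $L^4$ norm of the $r$th product in (6) by $Cr\lambda^{r-1}(s_n/\nu)^{1/2}$. Summing over $r$ finishes the proof. ∎

**LEMMA 2** *With probability at least $1-Cn^{-c}$,*
$$\|\widetilde f-f_Z\|_\infty\le n^{-0.27},\qquad \|\widetilde m-m\|_{L^2}\le n^{-0.27},\qquad \|\widetilde m-m\|_\infty\le n^{-1/9}. \tag{A.4}$$

*Proof.* The kernel $\Pi$ is bounded by $C/b_n$, and it vanishes unless its arguments share a cell. Its approximation error for $f_Z$ and for $mf_Z$ is $O(b_n)$. Also $(n_0b_n)^{-1}\le Cb_n^2n^{-2/63}$. Bernstein's inequality for the polynomial coefficients therefore gives $\|\widetilde f-f_Z\|_\infty\le Cb_n$ with the required probability.

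Consider $\widetilde f\widetilde m$. Given the two nuisance folds and $X$, the mean of $\widetilde Y$ is $\delta-\pi(a-\widehat a_{j'})(\delta-\widehat\delta_{j'})$. Since $S>d/2$, Lemma 1 bounds the bias of $\widetilde f\widetilde m$ for $mf_Z$ by $C(b_n+n^{-3/8})$.

The expected conditional variance is at most $C/(n_0b_n)$. The conditional mean of $\widetilde Y$ has variance $\lesssim2^{j'd}/n_0$ at each $x$, and it is independent across level $j'$ cubes. Its integral against $\Pi f$ thus has variance
$$\lesssim b_n^{-2}\,(2^{j'd}/n_0)\,b_n2^{-j'd}=(n_0b_n)^{-1}.$$
So the mean squared error is $O(b_n^2)$ at every point.

The centered estimator is a polynomial of bounded degree on each of $1/b_n$ cells. Its expected squared supremum is therefore $O(b_n)$. Markov's inequality and $\widetilde f\ge1/L$ give (A.4). ∎

**LEMMA 3** *For sufficiently small $\omega$, we have $2^{-j_0\min(\alpha,\beta)}\le\kappa$ and $n^{-1/9}\le\kappa$. Moreover, for all $(j,k)\in\Lambda$,*
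$$\kappa_j\kappa_k\le\kappa n^{-\omega},\qquad \kappa_{j\wedge k}^2\,2^{q(j\vee k)}\le n^{-\omega}. \tag{A.5}$$
*In particular $\kappa_j,\kappa_k\le n^{-\omega}$, so Lemma 1 applies at every level used in (7).*

*Proof.* The first two claims follow from $(1-\rho)\min(\alpha,\beta)/d>\rho$ and $\rho<1/9$.

If $S>d(2\gamma+q)/(4\gamma+q)=d/\{2(1-\rho)\}$, then $\Lambda$ is empty for small $\omega$. Otherwise
$$S>d/2+q/4,\qquad 2d>4\gamma+q,\qquad q/2<\alpha,\beta\le\gamma<d.$$
Write $\kappa_j=n^{-x}$ and $\kappa_k=n^{-y}$. Membership in $\Lambda$ implies $x,y\le\rho+3\omega$ and $\alpha x+\beta y\ge S-d/2-d\omega$.

Consider the compact set defined by these inequalities at $\omega=0$. Since $S-d/2>q/4>\gamma\rho$, its points satisfy $x,y>0$ and $x+y>\rho$. If $x\ge y$, then $\alpha/\beta<2d/q$ gives
$$\frac{2dx+qy}{2d+q}\ge\frac{\alpha x+\beta y}{S}\ge1-\frac d{2S}>\frac q{2d+q}.$$
Equivalently, $2x>q(1-y)/d$. The case $y\ge x$ is symmetric. By compactness these strict inequalities hold with a fixed margin for all small $\omega$, which gives (A.5). ∎

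The next lemma is proved by the exchangeable pair method of Bonis (2020). We give the argument because we need this dimension-free form in total variation.

**LEMMA 4** *Let $V=\sum_iV_i$ be a finite sum of independent centered vectors, with covariance $\Sigma$. Let $\xi$ be an independent standard normal vector. For every $\eta>0$, with an absolute constant $C$,*
$$\|\operatorname{law}(V+\sqrt\eta\,\xi)-N(0,\Sigma+\eta I)\|_{TV}\le C\eta^{-1}\Big(\sum_iE|V_i|^4\Big)^{1/2}.$$

*Proof.* By scaling, take $\eta=1$. The score of $W=V+\xi$ is $-E(\xi\mid W)$. The Gaussian logarithmic Sobolev inequality bounds the relative entropy of $W$ with respect to $N(0,I+\Sigma)$ by
$$\tfrac12E\big|(I+\Sigma)^{-1/2}E\{W-(I+\Sigma)\xi\mid W\}\big|^2\le\tfrac12E|E(V-\Sigma\xi\mid W)|^2.$$

Let $V_i'$ be independent copies of the $V_i$, and put
$$D_i=V_i'-V_i,\qquad \bar D_i=D_i1\{|D_i|\le1\},\qquad \mathcal E_i=\exp(\bar D_i^T\xi-|\bar D_i|^2/2).$$
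Exchanging $V_i$ with $V_i'$, and then shifting $\xi$, gives for bounded $\varphi$
$$E\{\bar D_i\varphi(W)\}=-E\{\bar D_i\varphi(W+\bar D_i)\}=-E\{\bar D_i\mathcal E_i\varphi(W)\}.$$
Thus $E\{\bar D_i(1+\mathcal E_i)\mid W\}=0$. Also $E(V_i\mid W)=-E(D_i\mid W)$. It follows that $E(V-\Sigma\xi\mid W)$ is the conditional mean of
$$-\sum_i(D_i-\bar D_i)+\tfrac12\sum_i\bar D_i(\mathcal E_i-1)-\Sigma\xi.$$
By the Hermite expansion in $\xi$, the second moment of this vector is
$$E\Big|\sum_i(D_i-\bar D_i)\Big|^2+E\Big\|\tfrac12\sum_i\bar D_i^{\otimes2}-\Sigma\Big\|_F^2+\sum_{r\ge2}\frac1{4\,r!}E\Big\|\sum_i\bar D_i^{\otimes(r+1)}\Big\|_F^2.$$

Let $M=\sum_iE|D_i|^4\le16\sum_iE|V_i|^4$. Every sum over $i$ in the last display has total variance at most $M$. The first sum and the sum with $r=2$ have mean zero, by symmetry. The remaining expressions inside the norms have means of norm at most $M$. The relative entropy is therefore at most $C(M+M^2)$. Pinsker's inequality proves the claim when $M\le1$, and the claim is trivial when $M>1$. ∎

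### A.2 Proof of Theorem 1: The Gaussian Approximation

In Steps 1–4 we condition on pilot folds that satisfy (A.4).

For each $(j,k)\in\Lambda$, consider the pair $(A,D)=(\widehat a_{j+1}-\widehat a_j,\ \widehat\delta_{k+1}-\widehat\delta_k)$. Add one *base pair* $(A,D)=(\widehat a_{j_0}-a,\ \delta-\widehat\delta_{j_0})$, with indices $j=k=j_0$. There are $O(\log^2n)$ pairs, and (7) becomes
$$\widehat Y=Y^*+R(\widehat a_{j_0}-a)(Y-\delta)+(1-Ra)(\widehat\delta_{j_0}-\delta)+R\sum_{\rm pairs}AD. \tag{A.6}$$
Given $X$ and the nuisance folds, its mean is $\delta+\pi\sum AD$.

Write $A=\bar A+A^\circ$ and $D=\bar D+D^\circ$, where the bars denote means. The functions $A$ and $D$ are independent. By Lemma 1, at each $x$,
$$|\bar A|\le C2^{-j\alpha},\qquad |\bar D|\le C2^{-k\beta},\qquad \|A^\circ\|_4\lesssim\kappa_j^{1/2},\qquad \|D^\circ\|_4\lesssim\kappa_k^{1/2}.$$
Let $\bar Y$ be the mean of $\widehat Y$ over the nuisance folds, with $O$ fixed. Then (A.6) and Lemma 3 give
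$$E\{(\bar Y-Y^*)^2\mid X\}\lesssim\kappa^2,\qquad E\{(\widehat Y-\bar Y)^4\mid X\}\lesssim\kappa^2,\qquad E(\widehat Y^4\mid X)\le C. \tag{A.7}$$

**Step 1: the mean.** Put $\bar a_j=E\widehat a_j$ and $\bar\delta_k=E\widehat\delta_k$ at the levels used in (7). At all higher levels put $\bar a_j=a$ and $\bar\delta_k=\delta$. Telescoping both factors of the base pair gives
$$\sum_{\rm pairs}\bar A\bar D=-\sum_{j,k\ge j_0,\ (j,k)\notin\Lambda}(\bar a_{j+1}-\bar a_j)(\bar\delta_{k+1}-\bar\delta_k).$$
By the definition of $\Lambda$, this is $\lesssim n^{-1/2-\omega}$ in absolute value. Now
$$ET-\sqrt n\mu=\sqrt n\int\psi\left[\Big(\frac{f_Z}{\widetilde f}-1\Big)(m-\widetilde m)+\frac{f_Z}{\widetilde f}\,E\Big(\pi\sum\bar A\bar D\,\Big|\,Z=z\Big)\right]dz.$$
Bessel's inequality and (A.4) yield
$$|ET-\sqrt n\mu|\lesssim n^{-0.04}+n^{-\omega}. \tag{A.8}$$

**Step 2: the covariance.** Let $\Sigma=\operatorname{cov}(T)$. For an evaluation fold, define $\mathbb M$ as in (A.2). The fold contributes to $T-ET$ the factor $(n/n_1)^{1/2}/6$ times
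$$\begin{aligned}&\mathbb M\{\Psi(\bar Y-\widetilde m)\}+\sqrt{n_1}\sum_{\rm pairs}\int\Psi\pi f\,(A^\circ\bar D+\bar AD^\circ)\,dx\\ {}+{}&\mathbb M\{\Psi(\widehat Y-\bar Y)\}+\sqrt{n_1}\sum_{\rm pairs}\int\Psi\pi f\,A^\circ D^\circ\,dx.\end{aligned} \tag{A.9}$$
Let $T_1$ and $T_2$ be the total contributions of the first and second lines over the six folds. The vector $T_1$ is a sum of functions of single folds. Every term of $T_2$ has conditional mean zero given any single fold. Hence $\Sigma=\operatorname{cov}(T_1)+\operatorname{cov}(T_2)$.

Fix a unit vector $e\in\mathbb R^J$. By III), (A.3) and (A.4),
$$P\{(e^T\Psi)^2(Y^*-m)^2\}=\int(e^T\psi)^2\,v_P\,f_Z^2/\widetilde f^{\,2}\le1+C\kappa.$$
The six first terms in (A.9) are independent, and $n/(6n_1)=1+O(\kappa)$. By (A.4), (A.7) and Minkowski's inequality, the standard deviation of their total contribution in direction $e$ exceeds one by an amount $\lesssim\kappa$.

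Next, independence across level $j$ cubes and the Cauchy–Schwarz inequality give
$$\operatorname{var}\Big(\sqrt{n_1}\int e^T\Psi\,\pi fA^\circ\bar D\Big)\lesssim n\kappa_j2^{-2k\beta}\sum_{Q\text{ of level }j}\Big(\int_Q|e^T\Psi|\Big)^2\le C2^{-2k\beta}\le C\kappa^2.$$
The terms with $\bar AD^\circ$ satisfy the same bound. Since $\kappa\asymp\eta n^{-\omega}$, we conclude that $\operatorname{cov}(T_1)\preceq(1+\eta/2)I$.

By (A.7), the covariance of $\mathbb M\{\Psi(\widehat Y-\bar Y)\}$ has operator norm $\lesssim\kappa$. It remains to treat the last sum in (A.9).

Fix a pair and let $i=j\vee k$. The covariance of $A^\circ D^\circ$ at $x$ and $x'$ is the product of the two separate covariances. It is $\lesssim\kappa_j\kappa_k$ in absolute value, and it vanishes unless $x$ and $x'$ share a level $i$ cube. After integrating out $u$ and $u'$, the term has covariance $\iint\Psi(z)\Psi(z')^TH(z,z')\,dz\,dz'$, where
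$$|H(z,z')|\lesssim n\kappa_j\kappa_k2^{-i(d-q)}=\kappa_{j\wedge k}2^{iq}.$$
Moreover $H$ vanishes unless $z$ and $z'$ share a dyadic cell of side $2^{-i}$.

As an operator on $L^2(dz)$, $H$ therefore has norm $\lesssim\kappa_{j\wedge k}$ and squared Hilbert–Schmidt norm $\lesssim\kappa_{j\wedge k}^22^{iq}$. Both bounds pass to the covariance matrix, because $e\mapsto e^T\Psi$ is a bounded map into $L^2(dz)$. We use the first bound for the base pair. For the other pairs we use the second, together with (A.5).

The covariance of a sum of $N$ vectors is at most $N$ times the sum of their covariances. Hence
$$\Sigma\preceq(1+\eta)I+\Sigma',\qquad \Sigma'\succeq0,\qquad \|\Sigma'\|_F\lesssim n^{-\omega/2}.$$
By monotonicity of ordered eigenvalues, the positive part satisfies
$$\|\{\Sigma-(1+\eta)I\}_+\|_F\lesssim n^{-\omega/2}. \tag{A.10}$$

**Step 3: fourth moments.** The vectors $T_Q^{(s)}$ are independent over $Q$ and $s$, and $T_Q^{(1)}$ and $T_Q^{(2)}$ have the same law. Up to a bounded factor, a fold contributes to $T_Q^{(s)}-ET_Q^{(s)}$ the vector
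$$\mathbb M\{1_Q\Psi(\widehat Y-\widetilde m)\}+\sqrt{n_1}\,P\{1_Q\Psi(\widehat Y-\bar Y)\}.$$
Apply (A.2) conditionally to the first term, and Hölder's inequality to the second. Since $|Q|=1/(n\kappa)$, (A.3) and (A.7) bound the fourth moment by
$$\lesssim J^2\big(|Q|^2+|Q|/n+n^2|Q|^4\kappa^2\big)\le3J^2|Q|^2.$$
Thus $M_4=\sum_{Q,s}E|T_Q^{(s)}-ET_Q^{(s)}|^4$ satisfies
$$M_4/\eta^2\lesssim J^2/(n\kappa\eta^2)\asymp n^{q/\gamma+3\rho-1+6\omega}\le n^{-1/5+6\omega}. \tag{A.11}$$
Also $E\widehat\Sigma=\Sigma$, and by independence $E\|\widehat\Sigma-\Sigma\|_F^2\le CM_4$.

**Step 4: total variation.** The function $F$ is 1-Lipschitz, so $\|F(\widehat\Sigma)-F(\Sigma)\|_F\le\|\widehat\Sigma-\Sigma\|_F$. Also $F\ge\eta$. Applying (A.1) conditionally on the data, we may replace $F(\widehat\Sigma)$ by $F(\Sigma)$ at a total variation cost of $CM_4^{1/2}/\eta$.

Split the added noise into independent $N(0,\eta I)$ and $N\{0,F(\Sigma)-\eta I\}$ parts. By Lemma 4, $T+F(\Sigma)^{1/2}\xi$ is within $CM_4^{1/2}/\eta$ of the normal law with mean $ET$ and covariance
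$$\Sigma+F(\Sigma)=(1+2\eta)I+\{\Sigma-(1+\eta)I\}_+.$$
By (A.1), (A.8), (A.10) and (A.11), $T+F(\widehat\Sigma)^{1/2}\xi$ is therefore within $Cn^{-c}$ of $N\{\sqrt n\mu,(1+2\eta)I\}$.

Now rescale the coordinates above $J_0$. The resulting normal law differs from $N(\sqrt n\mu,I)$ only in the first $J_0$ variances and the remaining means. By (A.1) and (A.3), the distance between them is at most
$$C\eta\Big\{J_0^{1/2}+\Big(n\sum_{i>J_0}\mu_i^2\Big)^{1/2}\Big\}\le Cn^{-\omega}.$$
Appending pure noise costs at most $C(n\sum_{i>J}\mu_i^2)^{1/2}\le Cn^{-\omega/2}$. Averaging over the pilot folds proves (9). The restriction $\max(\alpha,\beta)\le\gamma$ entered only in Lemma 3, and only when $S\le d(2\gamma+q)/(4\gamma+q)$.

**Step 5: the reverse comparison.** By (9), $\mathcal R_n(\ell)\le\mathcal R_n^G(\ell)+Cn^{-c}$. For the reverse inequality we use a projection argument as in Reiss (2008).

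Take $X$ uniform, $\pi=1$ and $Y\mid X\sim N\{m(Z),v(Z)\}$. Since $\beta\le\gamma$, this law belongs to $\mathcal P$ for every $m\in\mathcal M$. Replacing $m$ by $\sum_{i\le J}\mu_i\phi_i$ changes the law of the sample by at most $Cn^{-\omega/2}$.

Put $\widehat H=n^{-1}\sum_i(v\psi\psi^T)(Z_i)$. By (A.3), $E\|\widehat H-I\|_F^2\le CJ^2/n$. When $\widehat H$ is invertible, the design and the weighted least squares estimator $\widehat\mu$ are jointly sufficient. Given the design, $\sqrt n\widehat\mu\sim N(\sqrt n\mu,\widehat H^{-1})$.

By (A.1), this sufficient statistic is within $CJ/\sqrt n$ of a uniform design paired with an independent $N(\sqrt n\mu,I)$ vector. That pair can be generated from $G$. By sufficiency, so can the whole sample, up to an error $Cn^{-c}$ that is uniform in $m$. Hence $\mathcal R_n^G(\ell)\le\mathcal R_n(\ell)+Cn^{-c}$ for every $\ell$. ∎

### A.3 Proof of Theorem 2: Failure at and below the Threshold

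As in Robins et al. (2009), we perturb both nuisance functions by bumps with random signs, keeping $f\pi$ fixed. Here the alignment of the two perturbations is tied to the sign of a larger bump in $m$. This removes a small fraction of the information about each of many signs. Notation introduced below is local to this proof.

**Step 1: scales.** Put $r=\min\{\rho,\ q/(2d+q)\}$, so that $S^*=d/\{2(1-r)\}$. Let $k_n=1$ if $S=S^*$, and $k_n=\log n$ if $S<S^*$.

Let $J$ be the largest power of $2^q$ not exceeding $n^{2r}$. Let $\epsilon$ be the largest number of the form $2^{-i}$ with $\nu:=n\epsilon^d\le n^r/k_n$. Since $q(1-r)\ge2dr$, we have $\epsilon\le J^{-1/q}$. For small constants $c_0,c_1$, put
$$\tau=c_0(J/n)^{1/2},\qquad t=c_1k_nn^{-r}.$$
Then $t\tau\le c_1k_nn^{-1/2}$, while $\epsilon^S\ge cn^{-S/(2S^*)}k_n^{-S/d}\ge ck_nn^{-1/2}$. For small $c_1$ we can therefore choose $0<A\le\epsilon^\alpha$ and $0<B\le\epsilon^\beta$ with $AB=t\tau$.

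By (4) and $r\le\rho$, we have $A,B\le n^{-r-c}$. Also $\tau\le n^{-2/5}$, $\min(A,B)\le k_n^{1/2}n^{-1/4}$ and $2r\le1/5$. Consequently
$$\nu t\le c_1,\qquad \nu(A+B+\tau)^2=o(t),\qquad u_n:=\nu\{\tau+\min(A,B)\}=o(t). \tag{A.12}$$

**Step 2: the laws.** Let $\chi$ be a smooth function on $\mathbb R^q$ with $0<\chi\le1$ on $(0,1)^q$ and $\chi=0$ elsewhere. Let $\chi_*$ be smooth and supported in $(0,1)^{d-q}$, with $\int\chi_*=0$ and $\int\chi_*^2=1$.

Partition $[0,1]^q$ into $J$ equal cubes $C_j$, and let $\chi_j$ be $\chi$ rescaled to $C_j$. Partition $[0,1]^d$ into cubes $Q$ of side $\epsilon$, and let $b_Q$ be $\chi(z)\chi_*(u)$ rescaled to $Q$. In both cases only the argument is rescaled. Then $\int b_Q\,du=0$ for each $z$, and
$$w(z):=\sum_Q\int b_Q^2\,du=\chi^2(z/\epsilon\bmod1)\le1,\qquad \int\chi_jw\ge c/J. \tag{A.13}$$
The last bound holds because $\int\chi(z)\chi^2(Mz\bmod1)\,dz$ is positive for each integer $M\ge1$ and has a positive limit as $M\to\infty$.

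For signs $\sigma_j$ and $\lambda_Q$, define on each $Q\subset C_j\times[0,1]^{d-q}$
$$f=1+A\lambda_Qb_Q,\qquad \pi=\frac1{2f},\qquad \delta=\sigma_j(D+B\lambda_Qb_Q),\qquad D=\tau(\chi_j-tw).$$
Given $X$, let $Y$ have mean $\delta$ and take the values $\pm s(Z)$, where $s^2=v/\{2(1+A^2)\}$. Then $f_Z=1$. Because $AB=t\tau$,
$$m=\int\delta f\,du=\tau\sum_j\sigma_j\chi_j=:m_\sigma.$$

Since $J\le n^{2\rho}$, we have $\|m_\sigma\|_{(\gamma)}\le C\tau J^{\gamma/q}\le Cc_0$. We fix $c_0$ so that this is at most $L_0$. The norms $\|\pi\|_{(\alpha)}$ and $\|\delta\|_{(\beta)}$ are bounded, because $A\le\epsilon^\alpha$, $B\le\epsilon^\beta$, $\beta\le\gamma$, and all bumps vanish to infinite order on cube boundaries. Finally,
$$v_P=E\Big(\frac{s^2-\delta^2}\pi+\delta^2\,\Big|\,Z\Big)-m^2\le s^2E(1/\pi\mid Z)=2s^2(1+A^2w)\le v.$$
So all these laws belong to $\mathcal P$.

Give all signs independent uniform priors. Replace the sample by a Poisson sample of mean size $n'=n+n^{2/3}$. It contains at least $n$ points with probability tending to one, so its Bayes risk is at most $\mathcal R_n+o(1)$. Given $\sigma$, the data in different cubes are independent.

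**Step 3: the information about one sign.** Fix $j$ and a cube $Q\subset C_j\times[0,1]^{d-q}$. In Steps 3 and 4 we abbreviate $\sigma=\sigma_j$ and $\lambda=\lambda_Q$.

Let $P_0$ have $f=1$, $\pi=1/2$, $\delta=0$ and the same function $s$. On $Q$, the observed data have density $1+H_{\sigma\lambda}$ relative to $P_0$, where
$$H_{\sigma\lambda}=2A\lambda(1-R)b_Q+\sigma RY(D+B\lambda b_Q)/s^2,\qquad \int_QH_{\sigma\lambda}\,dP_0=0.$$
The count $N_Q$ is thus Poisson with mean $n'\epsilon^d$ under every law. The likelihood ratio of the data in $Q$ is $\mathcal L_{\sigma\lambda}=\prod_{X_i\in Q}\{1+H_{\sigma\lambda}(O_i)\}$. Let $\mathcal L_\sigma$ be its average over $\lambda$, and put
$$\bar{\mathcal L}=\frac{\mathcal L_++\mathcal L_-}2,\qquad i_Q=E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{4\bar{\mathcal L}}.$$

Let $\zeta=\sup H_{\sigma\lambda}^2$, so that $\nu\zeta=o(t)$ by (A.12). The four functions $H_{\sigma\lambda}$ average to zero pointwise. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $\bar{\mathcal L}\ge e^{-\zeta N_Q}$.

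Since $\int b_Q\,du=0$,
$$n'\int_QH_{\sigma\lambda}H_{\sigma'\lambda'}\,dP_0=\sigma\sigma'x_1+\lambda\lambda'(x_2+\sigma\sigma'x_3),$$
where
$$x_1=n'\int_Q\frac{D^2}{2s^2},\qquad x_2=2n'A^2\int b_Q^2,\qquad x_3=n'B^2\int\frac{b_Q^2}{2s^2}.$$
All three are $o(t)$. Put $y_i=e^\zeta x_i$. The exponential formula for Poisson processes gives
$$E_0(e^{\zeta N_Q}\mathcal L_\sigma\mathcal L_{\sigma'})=e^{n'\epsilon^d(e^\zeta-1)}\,e^{\sigma\sigma'y_1}\cosh(y_2+\sigma\sigma'y_3).$$
Therefore
$$i_Q\le e^{n'\epsilon^d(e^\zeta-1)}(\sinh y_1\cosh y_2\cosh y_3+\cosh y_1\sinh y_2\sinh y_3)\le\{1+o(t)\}(x_1+x_2x_3).$$

The information about $\sigma_j$ in the white noise model is $I_j=n\tau^2\int\chi_j^2/v\asymp c_0^2$. We sum over the $(J\epsilon^d)^{-1}$ cubes $Q$ above $C_j$. Since $(n'/n)(1+A^2)=1+o(t)$, (A.13) gives
$$\sum_Qx_1=n'(1+A^2)\tau^2\int_{C_j}(\chi_j-tw)^2/v\le I_j(1-3c_2t),$$
with $c_2>0$ not depending on $c_1$. Also
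$$\sum_Qx_2x_3\le C(J\epsilon^d)^{-1}\nu^2t^2\tau^2\le CI_j\nu t^2\le Cc_1I_jt.$$
Choosing $c_1$ small, we obtain
$$i_j:=\sum_Qi_Q\le I_j(1-c_2t). \tag{A.14}$$

**Step 4: the error for one sign.** In white noise, the sign of $\int(\chi_j/v)\,dG$ differs from $\sigma_j$ with probability $p_j=\Phi(-\sqrt{I_j})$, where $\Phi$ is the standard normal distribution function. Let $p_j'$ be the Bayes error for $\sigma_j$ in the Poisson sample. We claim that, uniformly in $j$,
$$p_j'\ge p_j+c_3t \tag{A.15}$$
for some $c_3>0$.

Put $V_Q=\frac12\log(\mathcal L_+/\mathcal L_-)$. Comparing $\mathcal L_{+,\lambda}$ with $\mathcal L_{-,\lambda}$ factor by factor gives $|V_Q|\le CN_Q(\tau+B)$. Comparing it with $\mathcal L_{-,-\lambda}$ gives $|V_Q|\le CN_Q(\tau+A)$. Thus $|V_Q|\le Cu_n$ when $N_Q\le4\nu$. The complementary event contributes less than any power of $n^{-1}$ to the first three moments, because $\nu\ge n^c$.

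Let $\bar E$ denote expectation under the density $\bar{\mathcal L}$. Relative to this law, the two hypotheses have densities $1\pm\tanh V_Q$, and $i_Q=\bar E\tanh^2V_Q$. Reversing the signs of all outcomes shows that $V_Q$ is symmetric under $\bar E$. Hence
$$E_+V_Q=\bar E(V_Q\tanh V_Q),\qquad E_+|V_Q|^p=\bar E|V_Q|^p\quad(p=2,3).$$
As $i_j\le C$, it follows that
$$\sum_QE_+V_Q=i_j+O(u_n),\qquad \sum_Q\operatorname{var}_+V_Q=i_j+O(u_n),\qquad \sum_QE_+|V_Q|^3=O(u_n).$$

The Hellinger affinity of the two hypotheses is $\prod_Q\bar E(1-\tanh^2V_Q)^{1/2}\ge1-i_j$, so $p_j'\ge\frac12-(i_j/2)^{1/2}$. Since $p_j\le\frac12-c$, this proves (A.15) when $i_j$ is below a small positive constant.

For larger $i_j$, symmetry and the Berry–Esseen theorem give
$$p_j'\ge P_+\Big(\sum_QV_Q<0\Big)=\Phi(-\sqrt{i_j})+O(u_n).$$
Now (A.14) and $u_n=o(t)$ prove (A.15).

**Step 5: the loss.** An action is a vector $\widehat\sigma\in\{-1,1\}^J$. Define
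$$\ell_n(m_\sigma,\widehat\sigma)=1\Big\{\#\{j:\widehat\sigma_j\ne\sigma_j\}>\sum_jp_j+c_3Jt/2\Big\},$$
and let the loss be zero at all other curves in $\mathcal M$. Note that $Jt\asymp k_n\sqrt J$, and that the $p_j$ are bounded away from zero and one.

In white noise, the sign rule of Step 4 makes independent errors with probabilities $p_j$, whatever $\sigma$ is. The central limit theorem gives $\mathcal R_n^G(\ell_n)\le\Phi(-ck_n)+o(1)$.

In the Poisson sample, the $\sigma_j$ are independent given the data. The coordinatewise Bayes rule therefore minimizes the number of errors in the stochastic order, and so it is Bayes for $\ell_n$. Under the prior, its errors are independent with probabilities $p_j'$. By (A.15) and the central limit theorem, $\mathcal R_n(\ell_n)\ge\Phi(ck_n)-o(1)$.

The difference of the risks is at least $2\Phi(ck_n)-1-o(1)$. This is bounded away from zero when $k_n=1$, and it tends to one when $k_n=\log n$. Both $\Delta_n$ and $\Gamma_n$ are at least this difference. Together with Theorem 1, this proves Theorem 2. ∎

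### A.4 Proof of Corollary 1

Divide $[0,1]$ into $\lceil\log n\rceil$ equal intervals. On each interval $I$, define $\widehat v$ by clipping
$$\frac1{n_0|I|}\sum_{Z_i\in I}\frac{\{\widetilde Y_i-\widetilde m(Z_i)\}^2}{\widetilde f(Z_i)^2}+(\log n)^{-1/2}$$
to $[1/L_0,L_0]$. The sum is over the third pilot fold.

With $Y_i^*$, $m$ and $f_Z$ in place of their estimates, the first term has mean $|I|^{-1}\int_Iv_P$ and variance $O(\log n/n_0)$. By Lemma 1, $E(\widetilde Y-Y^*)^2\le n^{-c}$. Together with (A.4) and the Cauchy–Schwarz inequality, this shows that the substitution changes the term by $O_p(n^{-c})$, simultaneously for all $I$. Since $v_P$ is Lipschitz,
$$v_P\le\widehat v\le v_P+2(\log n)^{-1/2}$$
with probability tending to one, uniformly over the laws considered.

The pilot estimators do not involve $v$. Steps 1–4 of Appendix A.2 are conditional on the pilot folds, and their constants depend on $v$ only through $L_0$. They therefore apply with $v=\widehat v$. Conditionally on the pilot folds, the statistic in the corollary is within $Cn^{-c}$ in total variation of a centered normal variable with variance $\int K^2(s)\widehat v(z+hs)\,ds$. This variance converges to $v_P(z)\int K^2$, uniformly over the same laws. ∎
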